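# Exact worst-case convergence rates for passivity-based control of fully damped mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence rate of passivity-based controllers that preserve the mechanical structure. We assume a Polyak–Łojasiewicz inequality for the shaped potential energy, two-sided bounds on its covariant Hessian, positive lower and upper bounds on the damping, and a bound on the gyroscopic forces. The potential need not be convex, and the inertia may depend on the configuration. For two or more degrees of freedom, we determine the supremum of the exponential rates that these bounds guarantee uniformly in the initial state. Every smaller rate is certified by a Lyapunov function obtained from a linear matrix inequality of fixed size. Every larger rate fails for a smooth closed loop that satisfies the same bounds. We then derive tuning rules for the damping.

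## I. Introduction

Passivity-based control (PBC) stabilizes a mechanical system by shaping its energy and adding dissipation. To select the gains, one needs to know how stiffness, damping, and gyroscopic forces limit the speed of convergence. Linearization answers this question only near the equilibrium.

Estimates on larger regions usually come from adding a small cross term to the energy [2], [3]. In this way, Chan-Zheng, Borja, and Scherpen [1, Theorem 1] obtain exponential stability for a general structure-preserving closed loop with a strongly convex potential, bounded inertia, and positive definite damping. Their rate involves two auxiliary constants whose computation is left open, and they observe that it may be conservative.

Sharper results are known for more restricted models. For unit inertia and scalar damping, optimal rates for strongly convex potentials are found in [5], [6]. For the same dynamics, Apidopoulos, Ginatta, and Villa [4] replace convexity with the Polyak–Łojasiewicz (PL) inequality. Variable inertia corresponds to a Riemannian metric, for which [7] gives curvature-dependent rates under geodesic convexity and scalar damping. Shima and Bullo [8] characterize contraction in a constant metric for port-Hamiltonian systems with constant structure matrices and strongly convex Hamiltonians. None of these works gives an exact rate for variable inertia with state-dependent damping and gyroscopic forces.

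Our contributions concern the class of closed loops defined by the six constants of Assumption 1 below.

- (i) We define a number $\lambda_\star>0$ from these constants and prove exponential decay at every rate below $\lambda_\star$ (Theorem 1). This covers each closed loop of [1, Theorem 1] on each energy sublevel set, as well as nonconvex potentials.
- (ii) We prove that no rate above $\lambda_\star$ is guaranteed. This holds for all admissible values of the constants and any number $n\ge2$ of degrees of freedom (Theorem 2).
- (iii) We estimate $\lambda_\star$ up to absolute constants and make the Lyapunov function of [1] explicit (Theorem 3). We also compute $\lambda_\star$ in two cases with damping proportional to the inertia (Theorems 4 and 5).

Three ideas in the proofs are borrowed. The search for Lyapunov functions through Gram matrices comes from performance estimation; see [9]. The reduction of the dual problem to a single frequency is in the spirit of Rantzer's proof of the Kalman–Yakubovich–Popov lemma [10]. Our examples use small, rapid oscillations similar to those of Nash [11].

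Section II states the problem, and Section III solves it. Section IV contains the tuning rules, which Section V applies to a manipulator. Section VI concludes the paper.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $i$ is the imaginary unit, and $s_+:=\max\{s,0\}$. The closed disc in $\mathbb C$ whose diameter is the real interval $[\rho_1,\rho_2]$ is denoted by $\mathbb D[\rho_1,\rho_2]$. All system data are twice continuously differentiable.

## II. Preliminaries and problem formulation

### A. The target dynamics

Following [1], we consider the closed loop

$$
\dot q=M^{-1}p,\qquad \dot p=-M_dM^{-1}\nabla_qH_d+(J_2-D_d)M_d^{-1}p, \tag{1}
$$

with state $x=(q,p)\in\mathbb R^{2n}$ and energy $H_d=\frac12p^\top M_d^{-1}p+U_d(q)$. The inertia matrices $M(q)$ and $M_d(q)$ are positive definite, $J_2(q,p)$ is skew-symmetric, and $D_d(q,p)$ is symmetric. The desired equilibrium is $x_\star=(q_\star,0)$, and $U_d(q_\star)=0$.

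### B. The Newtonian form

We use the change of momenta from [12]. Let $P:=MM_d^{-1}$, let $Q$ be the Jacobian of $P(q)p$ with respect to $q$, and define

$$
M_c:=MM_d^{-1}M,\qquad D_c:=PD_dP^\top,\qquad J_c:=PJ_2P^\top+Q-Q^\top .
$$

If $M_d=M$, these matrices are $M$, $D_d$, and $J_2$. Write $v:=\dot q$ and $\langle\xi_1,\xi_2\rangle:=\xi_1^\top M_c\xi_2$, with associated norm $|\cdot|$. Then $H_d=\frac12|v|^2+U_d$.

Let $C(q,v)$ be the Coriolis matrix built from the Christoffel symbols of $M_c$. Thus, $\dot M_c=C+C^\top$ and $C(q,v)\xi=C(q,\xi)v$. The covariant derivative $\xi':=\dot\xi+M_c^{-1}C(q,v)\xi$ satisfies

$$
\tfrac{d}{dt}\langle\xi_1,\xi_2\rangle=\langle\xi_1',\xi_2\rangle+\langle\xi_1,\xi_2'\rangle .
$$

The gradient $g$ and the symmetric covariant Hessian $K_c$ of $U_d$ are defined by

$$
g:=M_c^{-1}\nabla U_d,\qquad K_c\xi:=\nabla^2U_d\,\xi-C(q,\xi)^\top g .
$$

Finally, set $f:=M_c^{-1}D_cv$, $j:=M_c^{-1}J_cv$, and $k:=M_c^{-1}K_cv$.

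**Lemma 1.** Along any curve $q(t)$, we have $\dot U_d=\langle g,v\rangle$ and $g'=k$. Moreover, (1) is equivalent to

$$
v'=-g-f+j. \tag{2}
$$

*Proof.* The first two identities follow by differentiating $U_d$ and $M_cg=\nabla U_d$.

Let $p_c:=Pp=M_cv$ and $H_c(q,p_c):=\frac12p_c^\top M_c^{-1}p_c+U_d$. The chain rule gives $\nabla_qH_d=\nabla_qH_c+Q^\top v$. Since $PM_dM^{-1}=I$ and $M_d^{-1}p=P^\top v$, we obtain

$$
\dot p_c=Qv+P\dot p=-\nabla_qH_c+(J_c-D_c)v .
$$

The Lagrangian form of this equation is $M_c\dot v+Cv+\nabla U_d=(J_c-D_c)v$, which is (2). ∎

### C. The class of closed loops

Fix $h\in(0,\infty]$, and let $\mathcal S$ be the connected component of $\{H_d\le h\}$ that contains $x_\star$.

**Assumption 1.** The set $\mathcal S\cap\{H_d\le h_1\}$ is compact for every finite $h_1$, and $U_d>0$ on $\mathcal S$ whenever $q\ne q_\star$. There are real constants

$$
0<\mu<L,\qquad m\le\mu,\qquad 0<a\le b,\qquad \omega\ge0
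$$

such that the following hold on $\mathcal S$:

- **A1.** $|g|^2\ge2\mu U_d$ (the PL inequality).
- **A2.** $mM_c\preceq K_c\preceq LM_c$.
- **A3.** $aM_c\preceq D_c\preceq bM_c$, and $|M_c^{-1}J_c\xi|\le\omega|\xi|$ for all $\xi$.

The constant $m$ may be negative. Since $\dot H_d=-\langle f,v\rangle\le0$, solutions starting in $\mathcal S$ exist and stay in $\mathcal S$ for all $t\ge0$.

**Remark 1.** The hypotheses of [1, Theorem 1] imply Assumption 1 for every finite $h$. Indeed, strong convexity makes $\mathcal S$ compact and yields A1. The other bounds follow from continuity and $D_d\succ0$.

**Remark 2.** The global assertion in [1, Theorem 1(ii)] needs some uniform bounds beyond those stated there. The system $\dot q=p$, $\dot p=-q-(1+q^2)p$ satisfies its hypotheses. Starting from $(r_0,0)$ with $r_0>0$, we have $|q|,|p|\le r_0$ and $\frac d{dt}(p+q+q^3/3)=-q$. Hence, reaching $|q|\le r_0/2$ takes a time of at least $7r_0^2/24-1/2$. This excludes global exponential stability.

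The next lemma uses a standard gradient-flow argument; compare [13].

**Lemma 2.** Under Assumption 1, $|g|^2\le2LU_d$ on $\mathcal S$. Moreover, each $(q,0)\in\mathcal S$ is joined to $x_\star$ by a curve in $\mathcal S\cap\{p=0\}$ of $M_c$-length at most $\sqrt{2U_d(q)/\mu}$.

*Proof.* If $(q,p)\in\mathcal S$, then $(q,0)\in\mathcal S$. Along $\dot q=-g$, the point $(q,0)$ stays in a compact subset of $\mathcal S$, and $\dot U_d=-|g|^2\le-2\mu U_d$. Hence, $q\to q_\star$. By A2,

$$
\tfrac d{dt}\big(|g|^2-2LU_d\big)=2\big(L|g|^2-g^\top K_cg\big)\ge0 .
$$

The function $|g|^2-2LU_d$ tends to zero, so it is nonpositive. The length bound follows by integrating $-\frac d{dt}\sqrt{U_d}\ge\sqrt{\mu/2}\,|g|$. ∎

### D. Problem formulation

Fix $n$ and the six constants. We call $\lambda>0$ a *guaranteed rate* if there is $\kappa$ such that every closed loop satisfying Assumption 1 obeys

$$
H_d(x(t))\le\kappa e^{-2\lambda t}H_d(x(0)),\qquad x(0)\in\mathcal S,\quad t\ge0. \tag{3}
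$$

The problem is to find the supremum of the guaranteed rates. Estimate (3) covers the whole transient. The asymptotic rate of an individual system can be larger.

## III. The exact rate of convergence

### A. Spirals

Let $\mathcal Z:=\mathbb D[a,b]+i[-\omega,\omega]$. If $\sigma+iy\in\mathcal Z$, then $\sigma\in[a,b]$, and $\sigma+i\tilde y\in\mathcal Z$ whenever $|\tilde y|\le|y|$.

**Definition 1.** For $(w,z)\in\mathbb C\times\mathcal Z$ with $\operatorname{Re}w>0$, set

$$
\lambda:=\operatorname{Re}(z-w),\qquad \nu:=\frac{\lambda|w|^2}{\operatorname{Re}w},\qquad k:=w(z-w).
$$

The pair is a *spiral of rate $\lambda$* if $\mu\le\nu\le L$ and $k\in\mathbb D[m,L]$. We define $\lambda_\star$ as the infimum of the rates of all spirals.

A spiral describes a planar motion with $g=-wv$ and $f-j=zv$, in which all vectors rotate together and shrink like $e^{-\lambda t}$. Theorem 3 shows directly from the definition that $\lambda_\star>0$.

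Linear oscillators give the first examples. For $z\in\mathcal Z$ and $\nu\in[\mu,L]$, choose a solution of $w+\nu/w=z$ with $|w|^2\ge\nu$. Then $\operatorname{Re}w>0$, $|w|\ge|z|/2$, and $(w,z)$ is a spiral with $k=\nu$. Its rate $\lambda_{\rm lin}(z,\nu):=\nu\operatorname{Re}w/|w|^2$ is the decay exponent of $\ddot q+z\dot q+\nu q=0$. Therefore,

$$
\lambda_\star\le\lambda_{\rm lin}(z,\nu)\le\min\Big\{\frac{\operatorname{Re}z}2,\ \frac{2\nu}{|z|},\ \frac{4\nu\operatorname{Re}z}{|z|^2}\Big\}. \tag{4}
$$

For a general spiral, write $w=\beta+i\eta$, $z=\sigma+iy$, and $X=|w|^2$. After conjugation, we may take $\eta\ge0$. Then

$$
\beta=\sigma-\lambda,\qquad X=\frac{\nu\beta}\lambda,\qquad \eta=\beta\sqrt{\frac{\nu}{\lambda\beta}-1}. \tag{5}
$$

With $\tau:=\eta(1-\lambda/\beta)-y$, we have

$$
z=w+\frac\nu w-i\tau,\qquad k=\nu-i\tau w. \tag{6}
$$

The condition $k\in\mathbb D[m,L]$ reads $R\le0$, where

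$$
\begin{aligned}
R&:=|k|^2-(L+m)\operatorname{Re}k+Lm\\
&=X\tau^2-(L+m-2\nu)\eta\tau-(L-\nu)(\nu-m).
\end{aligned} \tag{7}
$$

Conversely, let $z\in\mathcal Z$, $\nu\in[\mu,L]$, and $0<\lambda<\sigma$ satisfy $\lambda(\sigma-\lambda)\le\nu$. Then (5) defines a spiral if and only if $R\le0$.

**Lemma 3.** Fix $\nu\in[\mu,L]$ and $z\in\mathcal Z$ with $y\ge0$. The values $\lambda\in(0,\lambda_{\rm lin}(\sigma,\nu))$ for which $\tau>0$ form an open interval, on which $R/(\eta\tau)$ is strictly decreasing.

*Proof.* The condition $\lambda<\lambda_{\rm lin}(\sigma,\nu)$ means that $\lambda<\sigma/2$ and $\lambda\beta<\nu$. In this range, $\lambda\beta$ increases with $\lambda$. Hence, $\beta$, $X$, $\eta$, and $\tau/\eta=1-\lambda/\beta-y/\eta$ strictly decrease. Where $\tau>0$, so does $\eta\tau$. The claim follows from

$$
\frac R{\eta\tau}=X\frac\tau\eta-\frac{(L-\nu)(\nu-m)}{\eta\tau}-(L+m-2\nu). \qquad ∎
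$$

### B. Rates below $\lambda_\star$

Consider the Lyapunov candidate

$$
V:=\alpha_0U_d+\tfrac12\alpha_1|v|^2+\alpha_2\langle g,v\rangle+\tfrac12\alpha_3|g|^2. \tag{8}
$$

The function used in [1] corresponds to $\alpha=(1,1,\epsilon,0)$.

**Theorem 1.** Let $0<\lambda<\lambda_\star$. There exist $\alpha\in\mathbb R^4$ and $\kappa\ge1$, depending only on $\lambda$ and the six constants, such that the following hold for every closed loop satisfying Assumption 1.

- (i) On $\mathcal S$, we have $H_d\le V\le\kappa H_d$ and $\dot V\le-2\lambda V$. In particular, (3) holds.
- (ii) Suppose that $h<\infty$, or that $M$, $M_d$, and their inverses are bounded. Then there is a constant $c$, depending on the closed loop, such that
$$\|x(t)-x_\star\|\le ce^{-\lambda t}\|x(0)-x_\star\|,\qquad x(0)\in\mathcal S,\quad t\ge0.$$
For $h=\infty$, this is global exponential stability.

*Proof.* Regard $v,g,f,j,k$ as arbitrary vectors in a Euclidean space, and replace $U_d$ with an arbitrary number $u\ge0$. With $s:=-g-f+j$, define

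$$
\begin{aligned}
E_0&:=\langle g,v\rangle+2\lambda u, & E_1&:=\langle s,v\rangle+\lambda|v|^2,\\
E_2&:=\langle k,v\rangle+\langle g,s\rangle+2\lambda\langle g,v\rangle, & E_3&:=\langle k,g\rangle+\lambda|g|^2,
\end{aligned}
$$

and

$$
\begin{aligned}
G_0&:=\langle j,v\rangle, & G_1&:=|g|^2-2\mu u,\\
G_2&:=2Lu-|g|^2, & G_3&:=\langle k-mv,Lv-k\rangle,\\
G_4&:=\langle f-av,bv-f\rangle, & G_5&:=\omega^2|v|^2-|j|^2 .
\end{aligned}
$$

Along (1), Lemma 1 gives $\dot V+2\lambda V=\sum_l\alpha_lE_l$. Skew-symmetry of $J_c$, Assumption 1, and Lemma 2 give

$$
G_0=0,\qquad G_1,\dots,G_5\ge0. \tag{9}
$$

All ten expressions are linear in $(W,u)$, where $W\succeq0$ is the $5\times5$ Gram matrix of $v,g,f,j,k$.

*Step 1: If (9) holds and $E_0=\dots=E_3=0$, then $(W,u)=0$.*

Realize $W$ by vectors in $\mathbb R^5$. If $v=0$, then (9) gives $k=f=j=0$. Next, $E_2=0$ gives $g=0$, and $G_1\ge0$ gives $u=0$.

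Suppose that $v\ne0$, and scale $(W,u)$ so that $|v|=1$. Project $f,j,k$ orthogonally onto a plane containing $v$ and $g$. This leaves every $E_l$ and $G_0,G_1,G_2$ unchanged, and it does not decrease $G_3,G_4,G_5$. Identify the plane with $\mathbb C$ so that $v=1$. Then (9) yields

$$
k\in\mathbb D[m,L],\qquad z:=f-j\in\mathcal Z .
$$

Put $w:=-g$, so that $s=w-z$. The equation $E_1=0$ says that $\operatorname{Re}s=-\lambda$. Using $s+\bar s=-2\lambda$, the equations $E_2=E_3=0$ become

$$
\langle k-sg,1\rangle=0,\qquad \langle k-sg,g\rangle=0 .
$$

If $g$ is not real, it follows that $k=sg=w(z-w)$. If $g$ is real, the same identity holds after replacing $z$ and $k$ with their real parts. These still belong to $\mathcal Z$ and $\mathbb D[m,L]$, respectively.

If $g=0$, then $\lambda=\operatorname{Re}z\ge a$, which contradicts $\lambda<\lambda_\star\le a/2$. Thus $g\ne0$, and $G_2\ge0$ gives $u>0$. From $E_0=0$, we get $\operatorname{Re}w=2\lambda u>0$. Hence, $\nu=|g|^2/(2u)\in[\mu,L]$. We have obtained a spiral of rate $\lambda<\lambda_\star$, which is impossible.

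*Step 2: Decrease of $V$.*

The set $\{W\succeq0,\ u\ge0,\ \operatorname{tr}W+u=1\}$ is compact and convex. By Step 1, its image under $(E_0,\dots,E_3,G_0,\dots,G_5)$ does not meet the closed convex cone $\{0\}^5\times[0,\infty)^5$. Strict separation provides $\alpha\in\mathbb R^4$, $\theta_0\in\mathbb R$, and $\theta_1,\dots,\theta_5\ge0$ such that

$$
\sum_{l=0}^3\alpha_lE_l+\sum_{l=0}^5\theta_lG_l<0 \tag{10}
$$

for all nonzero $(W,u)$ with $W\succeq0$ and $u\ge0$. Together with (9), this gives $\dot V+2\lambda V\le0$.

*Step 3: Positivity of $V$.*

Since $v$ and $g$ span at most a plane, it suffices to study (8) on

$$
\mathcal P:=\{(v,g,u)\in\mathbb R^2\times\mathbb R^2\times[0,\infty):\ 2\mu u\le|g|^2\le2Lu\}.
$$

Take a nonzero point of $\mathcal P$, and choose $\nu\in[\mu,L]$ with $|g|^2=2\nu u$. Solve $\ddot\xi+a\dot\xi+\nu\xi=0$ with $\xi(0)=g/\nu$ and $\dot\xi(0)=v$. Along this solution, the quantities

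$$
v=\dot\xi,\quad g=\nu\xi,\quad u=\tfrac\nu2\|\xi\|^2,\quad f=av,\quad j=0,\quad k=\nu v
$$

satisfy the identities of Lemma 1 and (9). By (10), $e^{2\lambda t}V$ is strictly decreasing. It tends to zero because $\lambda<\lambda_\star\le\lambda_{\rm lin}(a,\nu)$. Hence, $V>0$ at the chosen point.

The subset of $\mathcal P$ on which $u+\frac12|v|^2=1$ is compact. Therefore, after multiplying $(\alpha,\theta)$ by a positive number, homogeneity gives $H_d\le V\le\kappa H_d$. This proves (i).

*Step 4: The state estimate.*

In both cases of (ii), the matrices $M_c$, $M_d$, and their inverses are bounded on $\mathcal S$. The length bound in Lemma 2 then gives $H_d\ge c_1\|x-x_\star\|^2$ for some $c_1>0$.

For finite $h$, Taylor's formula and compactness give $H_d\le c_2\|x-x_\star\|^2$. For $h=\infty$, the same bound holds because $|g|^2\le2LU_d$ makes $\sqrt{U_d}$ globally Lipschitz. Now (ii) follows from (3). ∎

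**Remark 3.** Condition (10) consists of a $5\times5$ linear matrix inequality and one scalar inequality in $(\alpha,\theta)$, whatever the value of $n$. The ratio $V/H_d$ is monotone in $u$, so its extremes on $\mathcal P$ are the extreme eigenvalues of the two matrices

$$
\begin{bmatrix}\alpha_1&\alpha_2\sqrt\nu\\ \alpha_2\sqrt\nu&\alpha_0+\alpha_3\nu\end{bmatrix},\qquad \nu\in\{\mu,L\}.
$$

Thus, both $V$ and the overshoot constant $\kappa$ can be computed.

### C. Rates above $\lambda_\star$

A spiral is only a solution of algebraic conditions. We now realize nearly optimal spirals as trajectories of smooth mechanical systems. The first step creates some slack in the constraints.

**Lemma 4.** For every $\tilde\lambda>\lambda_\star$, there is a spiral of rate $\lambda<\tilde\lambda$ for which either

- (a) $\tau=0$, or
- (b) $\eta>0$, $\mu<\nu<L$, and $k$ lies in the interior of $\mathbb D[m,L]$.

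*Proof.* By the definition of $\lambda_\star$ and (4), there is a spiral with $\lambda<\tilde\lambda$, $\lambda\le a/2$, and $\eta\ge0$. In particular, $\beta\ge\lambda$.

If $\eta(1-\lambda/\beta)\le|y|$, replace $y$ with $\eta(1-\lambda/\beta)$. This gives (a).

Otherwise, replace $y$ with $|y|$. The new value of $\tau$ is positive and no larger than the old one. The inequality $R\le0$ persists, because (7) is convex in $\tau$ and nonpositive at $\tau=0$. We now have $\eta>0$ and $\beta>\lambda$, so Lemma 3 applies. A small increase of $\lambda$ gives $R<0$. By continuity, we can then move $\nu$ into $(\mu,L)$, which gives (b). ∎

**Theorem 2.** Let $n\ge2$ and $\tilde\lambda>\lambda_\star$. There is a smooth closed loop satisfying Assumption 1, with the same six constants and $h=\infty$, for which (3) with rate $\tilde\lambda$ fails for every $\kappa$. One can take $U_d$ to be a positive definite quadratic form and $M_d=M$ uniformly as close to the identity as desired.

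Consequently, for $n\ge2$, the supremum of the guaranteed rates is $\lambda_\star$.

*Proof.* Let $n=2$, and take a spiral from Lemma 4. Define

$$
\zeta:=\eta/\beta,\qquad v_0:=-\nu/w=\lambda(-1+i\zeta).
$$

Write $z=f_0-i\omega_0$ with $f_0\in\mathbb D[a,b]$ and $\omega_0\in[-\omega,\omega]$.

Identify $\mathbb R^2$ with $\mathbb C$. For $\gamma\in\mathbb D[\rho_1,\rho_2]$ and $\rho:=(\rho_1+\rho_2)/2$, the real-linear map

$$
\xi\mapsto\rho\xi+(\gamma-\rho)(v_0/\bar v_0)\bar\xi
$$

is symmetric, has eigenvalues $\rho\pm|\gamma-\rho|$, and sends $v_0$ to $\gamma v_0$. Hence, there are symmetric matrices $T_D$ and $T_K$ with $T_Dv_0=f_0v_0$ and $T_Kv_0=kv_0$. The spectrum of $T_D$ lies in $[a,b]$. In case (b), the spectrum of $T_K$ lies in $(m,L)$.

*Step 1: The closed loop.*

Fix $\delta>0$. Choose a smooth $2\pi$-periodic function $\psi$ with

$$
\psi(0)=0,\qquad \psi'(0)=1,\qquad -\delta\le\psi'\le1.
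$$

Choose a smooth function $\chi$ with values in $[0,1]$ such that $\chi(r)=0$ for $r\le1$ and $\chi(r)=1$ for $r\ge2$. In polar coordinates $(r,\varphi)$, and for a positive integer $N$, set

$$
F:=\frac{\chi(r)}N\,\psi\big(N(\varphi+\zeta\log r)\big).
$$

This function is smooth on the plane. Let $U_d:=\nu r^2/2$, and let $M=M_d$ be the matrix of the metric

$$
e^{2AF}dr^2+e^{2BF}r^2d\varphi^2 .
$$

The constants $A$ and $B$ are chosen below, independently of $\delta$ and $N$. Thus, $M\to I$ uniformly as $N\to\infty$.

We express vectors in the orthonormal frame $e_1=e^{-AF}\partial_r$, $e_2=e^{-BF}r^{-1}\partial_\varphi$. In this frame, let $M^{-1}D_d$ be $aI+\chi(T_D-aI)$, and let $M^{-1}J_2$ be multiplication by $i\omega_0$. Both are constant in Cartesian coordinates for $r\le1$, so they are smooth. They satisfy A3.

*Step 2: Verification of A1 and A2.*

The standard connection formula for an orthogonal metric gives $e_1'=\varpi e_2$ and $e_2'=-\varpi e_1$ along any curve, where

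$$
\varpi=e^{(B-A)F}(1+BrF_r)\dot\varphi-e^{(A-B)F}AF_\varphi\frac{\dot r}r. \tag{11}
$$

Since $g=\nu re^{-AF}e_1$, covariant differentiation yields

$$
M^{-1}K_c=\nu e^{-2AF}\begin{bmatrix}1-ArF_r&-Ae^{(A-B)F}F_\varphi\\ -Ae^{(A-B)F}F_\varphi&1+BrF_r\end{bmatrix}.
$$

Uniformly on the plane, $F=O(1/N)$, $F_\varphi\in[-\delta,1]$, and $rF_r=\zeta F_\varphi+O(1/N)$. Therefore,

$$
M^{-1}K_c=\nu I+F_\varphi Y+O(1/N),\qquad Y:=\nu\begin{bmatrix}-\zeta A&-A\\-A&\zeta B\end{bmatrix}. \tag{12}
$$

In case (a), take $A=B=0$. Then $K_c=\nu I$ and $|g|^2=2\nu U_d$, so A1 and A2 hold.

In case (b), equation (6) gives

$$
(T_K-\nu I)v_0=(k-\nu)v_0=i\tau\nu .
$$

The first component of this identity says that the $(1,1)$ entry of $T_K-\nu I$ is $\zeta$ times its $(1,2)$ entry. Since $\zeta\ne0$, we can choose $A$ and $B$ so that $Y=T_K-\nu I$. The second component then reads

$$
\lambda(A+\zeta^2B)=\tau. \tag{13}
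$$

This identity also holds in case (a).

For $F_\varphi\in[0,1]$, the matrix $\nu I+F_\varphi Y$ is a convex combination of $\nu I$ and $T_K$. In case (b), its spectrum therefore lies in a fixed compact subset of $(m,L)$. Taking first $\delta$ small and then $N$ large in (12) gives A2. Also, $|g|^2=2\nu e^{-2AF}U_d$ and $\nu>\mu$, so A1 holds for large $N$. In both cases, the sublevel sets of $H_d$ are compact.

*Step 3: A slow trajectory.*

Let $r_0>2$, and consider the curve $r=r_0e^{-\lambda t}$, $\varphi=-\zeta\log r$ for as long as $r\ge2$. On this curve,

$$
F=0,\qquad F_\varphi=1,\qquad rF_r=\zeta,\qquad v=rv_0,\qquad g=\nu r=-wv .
$$

Equations (11) and (13) give $\varpi=(1+B\zeta)\lambda\zeta+A\lambda=\lambda\zeta+\tau$. Using (6), we find

$$
v'=(-\lambda+i\varpi)v=\Big(-\frac\nu w+i\tau\Big)v=(w-z)v=-g-f+j .
$$

By Lemma 1, the curve is a trajectory of (1). Its energy is $(\nu+|v_0|^2)r^2/2$, so

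$$
H_d(x(t))=e^{-2\lambda t}H_d(x(0)),\qquad 0\le t\le\lambda^{-1}\log(r_0/2).
$$

Since $\lambda<\tilde\lambda$ and $r_0$ is arbitrary, (3) with rate $\tilde\lambda$ fails for every $\kappa$.

For $n>2$, append decoupled oscillators with unit mass, stiffness $\nu$, and damping $a$. ∎

**Remark 4.** These closed loops arise from a fully actuated plant with inertia $M$ and no other forces, under the control force $-\nu q+(J_2-D_d)\dot q$. Equation (6) explains the mechanism: along the slow trajectory, the variation of the inertia acts as an additional gyroscopic force of strength $\tau$.

Replacing $q$ with $q/\varepsilon$ in $M$, $D_d$, and $J_2$ preserves the six constants and scales the trajectories by $\varepsilon$. Hence, restricting the class to a finite energy level does not improve $\lambda_\star$.

## IV. Tuning rules

### A. General damping and gyroscopic forces

**Theorem 3.** Let $\Lambda:=L+\omega^2+ab$. Then

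$$
\frac{\mu a}{3\Lambda}\le\lambda_\star\le\min\Big\{\frac{7\mu a}\Lambda,\ \frac\mu{\sqrt L}\Big\}. \tag{14}
$$

Moreover, under Assumption 1, the function $H_d+\epsilon\langle g,v\rangle$ with $\epsilon=a/(2\Lambda)$ certifies (3) with $\lambda=\mu a/(5\Lambda)$ and $\kappa=5/3$.

*Proof.* Every spiral satisfies $\operatorname{Re}k=\beta\lambda+\eta(\eta-y)\le L$. Hence, $\eta^2\le2L+y^2$ and $X\le|z|^2+2L$.

Write $z=f_0-i\omega_0$ as before. Since $|f_0|^2\le(a+b)\sigma-ab\le b\sigma$, we have $|z|^2\le2b\sigma+2\omega^2$. The inequality $\lambda X\ge\mu(\sigma-\lambda)$ now gives

$$
\lambda\ge\frac{\mu\sigma}{2b\sigma+2\omega^2+3L}\ge\frac{\mu a}{3\Lambda}.
$$

For the upper bounds, suppose first that $a\le(L+\mu)/\sqrt L$, and take

$$
z=a,\qquad \nu=\mu,\qquad \lambda=\frac{\mu a}{L+\mu}. \tag{15}
$$

Then $X=L\ge\beta^2$ and $\tau=\eta(L-\mu)/L$. Equation (7) gives $R=(\mu-m)(\eta\tau-L+\mu)\le0$, so (15) defines a spiral. If instead $a>(L+\mu)/\sqrt L$, then $\lambda_{\rm lin}(a,\mu)<\mu/\sqrt L$. In both cases,

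$$
\lambda_\star\le\min\Big\{\frac{\mu a}{L+\mu},\ \frac\mu{\sqrt L}\Big\}.
$$

Applying (4) with $\nu=\mu$ to $z=b$ and $z=a+i\omega$ gives $\lambda_\star ab\le2\mu a$ and $\lambda_\star\omega^2\le4\mu a$. Adding $\lambda_\star L\le\mu a$ proves (14).

Finally, let $V=H_d+\epsilon\langle g,v\rangle$. Lemma 2 gives $|V-H_d|\le\epsilon\sqrt L\,H_d\le H_d/4$. By Young's inequality, $|f|^2\le b\langle f,v\rangle$, and $\epsilon b\le1/2$,

$$
\begin{aligned}
\dot V&\le-\langle f,v\rangle+\epsilon\big(L|v|^2-\tfrac12|g|^2+|f|^2+|j|^2\big)\\
&\le-(a-\epsilon\Lambda)|v|^2-\epsilon\mu U_d\le-\epsilon\mu H_d\le-\tfrac45\epsilon\mu V .
\end{aligned}
$$

This proves the last assertion. ∎

In particular, the rule $a=b=\sqrt{L+\omega^2}$ maximizes $\lambda_\star$ up to an absolute factor.

### B. Proportional damping and a norm bound on the stiffness

**Theorem 4.** Let $a=b$ and $m=-L$. Then $\lambda_\star$ is the smallest positive root of

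$$
\mu\beta\Big[\lambda^2+\Big(\sqrt{\mu\beta/\lambda-\beta^2}-\omega\Big)_+^2\Big]=L^2\lambda,\qquad \beta=a-\lambda. \tag{16}
$$

If also $\omega=0$, define

$$
\Phi(X):=\frac{X^2-L^2}{X(X^2-\mu^2)},\qquad X_o:=\Big(\frac{3L^2-\mu^2+\sqrt{(9L^2-\mu^2)(L^2-\mu^2)}}2\Big)^{1/2}.
$$

Then the maximum of $\lambda_\star$ over $a>0$ is $\lambda_o:=\mu\sqrt{\Phi(X_o)}$. It is attained at $a_o:=\lambda_o(1+X_o/\mu)$.

*Proof.* Fix $0<\lambda\le\lambda_{\rm lin}(a,\mu)$. The condition $\nu\ge\mu$ means that $\eta\ge\sqrt{\mu\beta/\lambda-\beta^2}$. The minimum of $|k|^2$ over $|y|\le\omega$ equals

$$
(\beta^2+\eta^2)\big(\lambda^2+(\eta-\omega)_+^2\big),
$$

which increases with $\eta$. Thus, a spiral of rate $\lambda$ exists exactly when the left side of (16) does not exceed the right side. This condition fails near zero and holds at $\lambda_{\rm lin}(a,\mu)$. The first assertion follows by continuity.

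For $\omega=0$, put $X=\mu\beta/\lambda$. Equation (16) becomes

$$
\lambda^2X(X^2-\mu^2)=\mu^2(X^2-L^2).
$$

At $\lambda=\lambda_\star\le a/2$, we have $X\ge\mu$, so this equation forces $X>L$. Hence, $\lambda_\star^2=\mu^2\Phi(X)$.

The function $\Phi$ vanishes at $L$ and at infinity. Its critical points satisfy $X^4-(3L^2-\mu^2)X^2+L^2\mu^2=0$, so its maximum on $(L,\infty)$ is at $X_o$. Therefore, $\lambda_\star\le\lambda_o$.

For $a=a_o$, the number $\lambda_o$ solves (16) with $\beta>\lambda_o$ and $\beta^2<X_o$. Thus, it lies in $(0,\lambda_{\rm lin}(a_o,\mu))$. By Lemma 3 with $y=0$ and $\nu=\mu$, it is the only root in that interval. ∎

**Remark 5.** For unit inertia and $L/\mu>9/8$, the tuned rate of [4, Theorem 3.1] is $\sqrt L-\sqrt{L-\mu}$ in the normalization (3). The value $\lambda_o$ is strictly larger, even though it allows variable inertia. To see this, put $s=\sqrt{1-\mu/L}$ and $X=L(1+s)$. Then

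$$
X(X^2-L^2)-L(X^2-\mu^2)=L^3(1+s)s^3>0,
$$

so $\lambda_o\ge\mu\sqrt{\Phi(X)}>\mu\sqrt L/X=\sqrt L-\sqrt{L-\mu}$. The ratio of the two rates tends to $2^{3/2}3^{-3/4}\approx1.24$ as $L/\mu\to\infty$. This comparison is made within Assumption 1; the result of [4] also allows Hilbert spaces and nonunique minimizers.

### C. Proportional damping and a positive stiffness

**Theorem 5.** Let $a=b$, $\omega=0$, and $m=\mu$. Then

$$
\lambda_\star=\begin{cases}
\dfrac{\mu a}{L+\mu}, & a^2\le L+\mu,\\[3mm]
\dfrac a2-\dfrac{L-\mu}{2\sqrt{2(L+\mu)-a^2}}, & L+\mu\le a^2\le L+3\mu,\\[3mm]
\dfrac a2-\sqrt{\dfrac{a^2}4-\mu}, & a^2\ge L+3\mu .
\end{cases}
$$

*Proof.* Fix $0<\lambda\le\lambda_{\rm lin}(a,\mu)\le\sqrt\mu$, and put

$$
d:=a-2\lambda,\quad \Delta:=2(L+\mu)-a^2,\quad X_1:=\frac{\mu\beta}\lambda,\quad X_2:=\frac{ad+L+\mu}2 .
$$

For $z=a$, we have $\operatorname{Re}k=X-\beta d$ and $|k|^2=X(X-ad)$. Hence,

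$$
R=(X-X_2)^2+\tfrac14\big(d^2\Delta-(L-\mu)^2\big).
$$

The condition $\nu\ge\mu$ is $X\ge X_1$, where $X_1\ge\beta^2$. The condition $\nu\le L$ follows from $R\le0$, because $\nu=\operatorname{Re}k-\eta\tau\le\operatorname{Re}k$. Thus, a spiral of rate $\lambda$ exists exactly when $R\le0$ for some $X\ge X_1$.

At $X=X_1$, equation (7) gives $R=\eta\tau(X_1-L)$, where $\eta\tau>0$ if $\lambda<\lambda_{\rm lin}(a,\mu)$. Moreover, both $X_1$ and

$$
X_1-X_2=a\Big(\lambda+\frac\mu\lambda\Big)-\frac{a^2+L+3\mu}2
$$

strictly decrease with $\lambda$.

In the first case, the stated rate belongs to the spiral (15). At this rate,

$$
X_1=L,\qquad X_1-X_2=\frac{(L-\mu)(L+\mu-a^2)}{2(L+\mu)}\ge0 .
$$

In the third case, the stated rate is $\lambda_{\rm lin}(a,\mu)$. At this rate,

$$
X_1=a^2-2\mu-\lambda^2\ge L,\qquad X_1-X_2=\frac{a^2-L-3\mu}2\ge0 .
$$

In both cases, every smaller $\lambda$ has $X_1>\max\{L,X_2\}$, so $R>0$ on $[X_1,\infty)$.

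In the second case, the stated rate has $d=(L-\mu)/\sqrt\Delta$. It lies in $(0,\lambda_{\rm lin}(a,\mu)]$ because $a^2-4\mu\le d^2<a^2$. For every smaller $\lambda$, we have $R>0$ for all $X$. At the stated rate, $R$ vanishes at $X_2$, and

$$
4\lambda(X_2-X_1)=d\,(L+3\mu-a^2)\Big(\frac a{\sqrt\Delta}-1\Big)\ge0 .
$$

Hence, a spiral of this rate exists. ∎

**Remark 6.** Under the hypotheses of Theorem 5, the choice $a=\sqrt{L+\mu}$ gives $\lambda_\star=\mu/\sqrt{L+\mu}$. By (14), this is within a factor $\sqrt{1+\mu/L}$ of the best value. The same damping and rate occur in the constant-inertia contraction estimate of [14].

With constant inertia, strong convexity permits energy decay at a rate of order $\sqrt\mu$, independently of $L$ [5], [6]. Theorem 2 and (14) show that this guarantee is lost for variable inertia when $n\ge2$. A related obstruction for optimization algorithms on negatively curved manifolds appears in [15].

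## V. Case study

Consider a fully actuated manipulator with gravity compensation, constant stiffness gain $K_{\rm es}\succ0$, and constant total damping $K_{\rm di}\succ0$. Then

$$
M_d=M,\qquad J_2=0,\qquad D_d=K_{\rm di},\qquad U_d=\tfrac12(q-q_\star)^\top K_{\rm es}(q-q_\star).
$$

Suppose that $m_1I\preceq M\preceq m_2I$ and $\|C(q,v)\|\le c_0\|v\|$, with $m_1,c_0>0$. Let $k_1\le k_2$ and $d_1\le d_2$ be the extreme eigenvalues of $K_{\rm es}$ and $K_{\rm di}$, respectively.

On $\{H_d\le h\}$ with $h$ finite, we have $\|g\|\le\sqrt{2k_2h}/m_1$ and $\|K_c\|\le k_2+c_0\|g\|$. Therefore, Assumption 1 holds with

$$
\mu=\frac{k_1}{m_2},\quad L=-m=\frac{k_2}{m_1}+\frac{c_0\sqrt{2k_2h}}{m_1^2},\quad a=\frac{d_1}{m_2},\quad b=\frac{d_2}{m_1},\quad \omega=0 .
$$

Theorem 3 now gives a rate and an overshoot bound directly from the gains and the model bounds.

If the controller can assign $D_d=aM(q)$, Theorem 4 gives the value of $a$ that maximizes $\lambda_\star$. For example, $L=10\mu$ gives $a_o\approx3.59\sqrt\mu$ and $\lambda_o\approx0.197\sqrt\mu$. For large $L/\mu$, we have $a_o\approx1.07\sqrt L$ and $\lambda_o\approx0.62\,\mu/\sqrt L$. Thus, this rule increases the damping like $h^{1/4}$ as the operating region grows. These values are optimal for the class, and a particular manipulator may converge faster.

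## VI. Concluding remarks and future work

For closed loops satisfying Assumption 1 with $n\ge2$, we have identified the supremum of the guaranteed convergence rates. The four-parameter family (8) certifies every rate below it. Hence, no other Lyapunov function can give a larger supremum from the same six bounds.

We have not determined when (3) holds at $\lambda=\lambda_\star$ itself, nor the smallest overshoot constant. For $n=1$, Theorem 1 applies, but its rate may not be optimal. Semidefinite damping remains outside the present analysis.
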